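\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ke}{K_{\mathrm{e}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\ld}{\mathrm{load}}

\begin{document}

\title{Multi-Server Private Information Retrieval\\ with Arbitrarily Distributed Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Private Information Retrieval (PIR) of one of $K$ messages from $N\ge 2$ non-colluding servers when the set of messages known to the user has an arbitrary distribution, which may depend on the demand. We express the capacity, under zero error and expected download, through the \emph{effective number of messages} $\Ke$: the number of messages for which the capacity formula of classical PIR gives the same value.

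We show that $\Ke$ is governed by a two-player covering game. For every fixed distribution, $\Ke$ converges to the value of this game as $N\to\infty$. For every $N\ge2$, it agrees with a robust version of the value up to factors polylogarithmic in $K$ and in the number of protected user types. The converses cover nonlinear schemes of any sub-packetization, and the schemes are linear with $N-1$ sub-packets. When the protected type determines the side information, the single-server problem is index coding, yet the value of the game is simply the maximum acyclic induced subgraph bound. In this case we also find the exact capacity for the instance of every matroid, representable or not, when $N\ge K$, and for all lexicographic powers of the pentagon when $N\ge 2$.
\end{abstract}

\section{Introduction}

In Private Information Retrieval (PIR)~\cite{CGKS}, a user downloads one of $K$ messages replicated on $N$ servers, and no server may learn which one. Sun and Jafar~\cite{SJ} proved that the best download rate is $(1-1/N)/(1-N^{-K})$. Tian, Sun and Chen~\cite{TSC} attained it with $N-1$ sub-packets.

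Side information acts by lowering the exponent in this formula, and we call the resulting exponent the \emph{effective number of messages}, $\Ke$. If the user holds $M$ messages whose indices must also stay private, then $\Ke=K-M$~\cite{CWJ,EH}. If the $M$ indices are uniformly distributed and need no protection, Kadhe \emph{et al.}~\cite{KGHERS} showed that $\Ke\le g:=\lceil K/(M+1)\rceil$. They run classical PIR on the $g$ \emph{super-messages} that a single server would send. A leaky version of this setting appears in~\cite{HB}. Non-uniform distributions arise as soon as messages differ in popularity. Gomez-Leos and Heidarzadeh~\cite{GLH} formulated that problem and gave bounds for one server.

Our starting point is the work of Wang, Heidarzadeh and Sprintson~\cite{WHS}. Their randomized scheme beats super-messages when $M+1$ does not divide $K$, which refutes a converse claimed in~\cite{LG}. So the multi-server problem is not the single-server problem followed by classical PIR. This raises the question of which feature of the side information does determine the capacity. One might expect no useful general answer, because with one server the general problem contains index coding~\cite{BBJK}. We are not aware of an earlier answer for two or more servers.

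We make three contributions. First, we attach a covering game to each distribution, and prove that $\Ke$ tends to its value $\kappa$ as $N\to\infty$. The limit is thus an integer, and it depends only on which side information sets are possible. Second, for every $N\ge2$ we determine $\Ke$ up to polylogarithmic factors, through the same game with unlikely sets removed. Third, we find the exact capacity for two families on which index coding is known to behave badly.

The improvement found in~\cite{WHS} turns out to be a small instance of a large effect. For a random side information graph, scalar linear super-messages over a fixed field leave $\Omega(K/\log K)$ effective messages, whereas $\Ke=O(\log^2K)$ with two servers. We do not obtain the exact capacity for a general distribution at a fixed $N$, nor for the uniform distribution of~\cite{WHS}.

\section{Problem Setup}

We write $[i]=\{1,\dots,i\}$, $u^+=\max(u,0)$ and $u^-=(-u)^+$, and we omit the braces around singletons in unions. Logarithms are to base $2$ unless stated otherwise.

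Each of $N\ge2$ servers stores $K\ge 2$ independent messages $X_1,\dots,X_K$, uniform over $\F_q^L$. Let $B=L\log q$, and let $X_U=(X_i)_{i\in U}$.

An \emph{instance} is a set $\Theta$ of $m$ user \emph{types}, known to the servers. Type $\theta$ has a demand $W_\theta\in[K]$ and a distribution $P_\theta$ on the subsets of $[K]\setminus W_\theta$, with support $\cS_\theta$. A user of type $\theta$ knows $S\sim P_\theta$ and $X_S$, and wants $X_{W_\theta}$. The type is the information to be protected. Taking $\theta=W$ gives demand privacy under an arbitrary joint distribution of $(W,S)$, and taking $\theta=(W,S)$ gives private side information. We put
\[
s=\max_\theta|\cS_\theta|,\qquad \pi=\min_\theta\min_{S\in\cS_\theta}P_\theta(S).
\]

Given $(\theta,S)$, the user draws queries $Q_1,\dots,Q_N$ from finite alphabets, independently of the messages. Server $n$ returns a function $A_n$ of $Q_n$ and the messages. A \emph{session} of type $\theta$ is a realization of $(S,Q_1,\dots,Q_N)$ that has positive probability under $\theta$. We impose two conditions.

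\emph{Privacy:} for each $n$, the distribution of $Q_n$, with $S\sim P_\theta$, is the same for all $\theta$.

\emph{Recoverability:} in every session of type $\theta$, the answers and $X_S$ determine $X_{W_\theta}$.

The \emph{rate} is $R=B/\sum_nH(A_n|Q_n)$. Download is thus measured by conditional entropy as in~\cite{WHS}, and is averaged over $S$ as in~\cite{GLH}. By privacy it does not depend on $\theta$. The \emph{gain} $\delta$ of a scheme is defined by $R=(1-1/N)/(1-\delta)$. The \emph{capacity} $C_N$ is the supremum of the rates over all schemes and all $L$ and $q$. We define $\delta_N$ and $\Ke$ by
\begin{equation}\label{eq:def}
C_N=\frac{1-1/N}{1-\delta_N},\qquad \delta_N=N^{-\Ke}.
\end{equation}
Since $C_N\le1$, we have $\Ke\ge1$.

\section{Main Results}

The \emph{covering game} starts from $T=\emptyset$. In each turn, an opponent names a type $\theta$ with $W_\theta\notin T$, the user replies with some $S\in\cS_\theta$, and $T$ becomes $T\cup S\cup W_\theta$. The opponent wants many turns and the user wants few. Formally, $\val(T)=0$ if $T$ contains every demand, and otherwise
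\begin{equation}\label{eq:game}
\val(T)=1+\max_{\theta:\,W_\theta\notin T}\ \min_{S\in\cS_\theta}\val(T\cup S\cup W_\theta).
\end{equation}
The \emph{value} of the game is $\kappa=\val(\emptyset)$. When the sets $S\cup W_\theta$ are the closed neighborhoods containing $W_\theta$ in a graph, this is the indicated domination game of~\cite{BBIRT}.

\begin{theorem}\label{thm:1}
For every instance and every $N\ge2$,
\begin{equation}\label{eq:main}
\pi\,(mN)^{-\kappa}\le\delta_N\le\Bigl(1+\frac{N-1}{s}\Bigr)^{-\kappa}.
\end{equation}
Hence, for a fixed instance, $\delta_N$ is within constant factors of $N^{-\kappa}$, and $\Ke\to\kappa$ as $N\to\infty$.
\end{theorem}

For small $N$ these bounds can be far apart, because $s$ and $1/\pi$ may be exponential in $K$. The next theorem involves neither. For $0<\epsilon<1$, let $\kappa_\epsilon$ be the largest value that the game can have when each $\cS_\theta$ is replaced by a subfamily of probability at least $1-\epsilon$. Define the \emph{robust value}
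\[
\kappa_*=\min\{k\in\mathbb{N}:\ k\ge1,\ \kappa_{N^{-k}}\le k\}.
\]
Then $\kappa\le\kappa_*\le K$, and $\kappa_*=\kappa$ whenever $N>1/\pi$.

\begin{theorem}\label{thm:2}
There is an absolute constant $c>0$ such that, for every instance and every $N\ge2$,
\[
\frac{c\,\kappa_*}{\log^3K}\le\Ke\le\kappa_*\,(2+\log_Nm)+1.
\]
\end{theorem}

The last two theorems concern the case $s=1$, where each type has a single side information set $S_\theta$. A single server would then have to send an index code for the receivers $(W_\theta,S_\theta)$. In particular, a graph on $[K]$ gives an instance with one type per vertex, whose side information is its set of neighbors.

\begin{theorem}\label{thm:3}
Let $s=1$. Suppose that $r$ is a nondecreasing submodular function on the subsets of $[K]$, with $r(\emptyset)=0$, $r([K])=\kappa$, and
\begin{equation}\label{eq:r}
r(J\cup W_\theta)=r(J)+1
\end{equation}
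for all $\theta$ and all $J\subseteq[K]\setminus(S_\theta\cup W_\theta)$. Let $\gamma$ be the least positive value of $r(J\cup i)-r(J)$. Then, for all $N\ge K^{1/\gamma}$,
\[
C_N=\bigl(1+N^{-1}+\dots+N^{-(\kappa-1)}\bigr)^{-1}.
\]
\end{theorem}

Let $G_k$ be the $k$th lexicographic power of the pentagon. Its vertex set is $\mathbb{Z}_5^k$, and two vertices are adjacent if they differ by $\pm1$ in the first coordinate where they differ.

\begin{theorem}\label{thm:4}
Let $f(p)=(p^2+p^3)/2$, and let $f^k$ be its $k$th iterate. For the instance $G_k$, $k\ge1$, and every $N\ge2$,
\[
C_N=\frac{1-1/N}{1-f^k(1/N)}.
\]
In particular, $2^k\le\Ke\le2^{k+1}$.
\end{theorem}

All achievable rates above come from one linear scheme. It has $L=N-1$, downloads at most one symbol per server, and works over every field, provided that $(N,q)\neq(2,2)$.

\begin{remark}
Let $\theta=W$ range over $[K]$, and let $\cS_\theta$ consist of all $M$-subsets of $[K]\setminus W$, with any positive probabilities. This covers the model of~\cite{WHS} and every popularity profile of~\cite{GLH}. The best reply covers $\min(M+1,K-|T|)$ new indices, so $\kappa=g$. The bound $\delta_N\le N^{-g}$ claimed in~\cite{LG}, although false, therefore has the right order in $N$, and no popularity profile changes that order.
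\end{remark}

\begin{remark}
For $s=1$ the user has no choices, and $\kappa$ is the maximum acyclic induced subgraph bound of index coding~\cite{BBJK}. Theorem~\ref{thm:1} then reads
\begin{equation}\label{eq:mais}
\kappa\le\Ke\le\kappa\,(1+\log_Nm).
\end{equation}
Compare this with scalar linear super-messages, where one fixes a combination of $X_{W_\theta}$ and $X_{S_\theta}$ for each type, and retrieves it privately without using side information. By~\cite{SJcomp}, the best exponent obtainable in this way is the rank of these combinations, which is at least the minrank of the instance. For a uniformly random graph, with high probability, the minrank over a fixed field is $\Omega(K/\log K)$~\cite{GRW}, while $\kappa$, the independence number, is $O(\log K)$. So $\Ke=O(\log^2K)$ for $N=2$. For $G_k$, even nonlinear index codes need $(5/2)^k$ message lengths~\cite{BKL}, whereas $\Ke\le2^{k+1}$.
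\end{remark}

\begin{remark}
The hypotheses on $r$ in Theorem~\ref{thm:3} are Shannon-type constraints that $J\mapsto H(A|X_{[K]\setminus J})/B$ would satisfy for an index code $A$ of entropy $\kappa B$. No such code needs to exist. Take a matroid of rank $\rho<K$ on $[K]$. As in~\cite{BKL}, which builds on~\cite{ESG}, let the types be the pairs $(W,S)$ for which $S\cup W$ is a circuit. The dual rank function satisfies~\eqref{eq:r}, since complements of circuits are dual hyperplanes. Each turn lowers $r([K]\setminus T)$ by at least one, and the fundamental circuits of a basis give $K-\rho$ turns. Hence $\kappa=K-\rho$, and
\[
\Ke=K-\rho\quad\text{for every matroid and all }N\ge K.
\]
The uniform matroid is the known case~\cite{CWJ,EH}. For the V\'amos matroid, index codes cannot approach $K-\rho$: otherwise $H(X_U|A)/B$ would approach its rank function, which violates a non-Shannon inequality~\cite{DFZ}.
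\end{remark}

\section{Proof of Theorem~\ref{thm:1}}

\subsection{Proposed Scheme}

Call a distribution $\mu$ on the subsets of $[K]$ \emph{admissible} if for each $\theta$ there is a joint distribution of $(S,T)$, with marginals $P_\theta$ and $\mu$, such that almost surely
\begin{equation}\label{eq:adm}
\PP(W_\theta\notin T\mid S,D)\le\frac1N,\quad D:=T\setminus(S\cup W_\theta).
\end{equation}
The set $T$ will list the messages involved in an answer. As in~\cite{TSC,WHS}, all answers carry the same interference. Unlike in those schemes, all $N$ answers may involve the demand. This is why an inequality suffices in~\eqref{eq:adm}, and it is what lets us handle every instance.

\textbf{Step 1:} Given $(\theta,S)$, write $W=W_\theta$. The user draws $D$ from its conditional distribution given $S$. With probability $N\,\PP(W\notin T\mid S,D)$, the user marks one uniformly chosen server; otherwise no server is marked. For each server $n$, a set $T_n$ is drawn from the distribution of $T$ given $(S,D)$, further conditioned on $W\notin T$ if $n$ is marked, and on $W\in T$ if it is not.

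\textbf{Step 2:} The user fixes affinely independent vectors $b_1,\dots,b_N\in\F_q^{N-1}$, with $b_n=0$ exactly when $n$ is marked. Here $N-1$ of them are the unit vectors. The remaining one is either $0$ or a nonzero vector whose entries do not sum to $1$, which exists unless $N=q=2$. The user independently draws a uniform invertible matrix $\Gamma$ and uniform nonzero vectors $u_i\in\F_q^{N-1}$ for $i\ne W$. The query $Q_n$ is $(v_{n,i})_{i\in[K]}$, where $v_{n,W}=\Gamma b_n$, $v_{n,i}=u_i$ for $i\in T_n\setminus W$, and all other $v_{n,i}$ are zero.

\textbf{Step 3:} Server $n$ returns $\sum_i\langle v_{n,i},X_i\rangle$, or nothing if its query is zero.

\begin{lemma}\label{lem:scheme}
If $\mu$ is admissible, this scheme is private and recoverable, and its gain is $\mu(\emptyset)$.
\end{lemma}

The verification is in the Appendix.

\subsection{From Strategies to Distributions}

A \emph{strategy} $\sigma$ specifies a reply $\sigma(T,\theta)\in\cS_\theta$ whenever $W_\theta\notin T$. Its \emph{plays} are the sequences $h$ of types that the opponent can legally name against $\sigma$, including the empty and the unfinished ones. Let $T_h$ be the set covered after $h$, and give $h$ the weight $w(h)=(N-1)^{|h|}$. If no play has more than $k$ turns, the total weight satisfies
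\begin{equation}\label{eq:Z}
Z_\sigma:=\sum_hw(h)\le\sum_{j=0}^k\bigl(m(N-1)\bigr)^j\le(mN)^k.
\end{equation}
A \emph{$\theta$-pair} consists of a play $h$ with $W_\theta\notin T_h$ and its extension $h\theta$. The \emph{reply} of the pair is $\sigma(T_h,\theta)$. For fixed $\theta$, these pairs are disjoint. Let $\ld_\sigma(\theta,S)$ be the total weight of the plays in $\theta$-pairs with reply $S$.

\begin{lemma}\label{lem:strategy}
Suppose that a random strategy $\sigma$ satisfies $\E Z_\sigma\le\Lambda$ and $\E\,\ld_\sigma(\theta,S)\le\Lambda P_\theta(S)$ for all $\theta$ and $S$. Then $\delta_N\ge1/\Lambda$.
\end{lemma}

\begin{proof}
Choose the outcome $(\sigma,h)$ with probability $\PP(\sigma)w(h)/\Lambda$, and put $T=T_h$. With the remaining probability put $T=[K]$. The distribution $\mu$ of $T$ has $\mu(\emptyset)=1/\Lambda$.

Fix $\theta$. If $h$ lies in a $\theta$-pair, let $S$ be the reply of that pair. This assigns probability at most $P_\theta(S)$ to each $S$. We can therefore draw $S$ on the other outcomes so that its marginal is exactly $P_\theta$. All of those other outcomes have $W_\theta\in T$. The two members of a pair have the same $S$ and the same $D$, their probabilities are in the ratio $1:(N-1)$, and only the first has $W_\theta\notin T$. Hence~\eqref{eq:adm} holds, and Lemma~\ref{lem:scheme} applies.
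\end{proof}

Let $\sigma$ always attain the minimum in~\eqref{eq:game}. Its plays have at most $\kappa$ turns, and $\ld_\sigma(\theta,S)\le Z_\sigma$. Lemma~\ref{lem:strategy} with $\Lambda=(mN)^\kappa/\pi$ gives the lower bound in~\eqref{eq:main}.

\subsection{Converse}

Fix any scheme, with gain $\delta$. A \emph{node} $x=(n,\omega)$ is a server together with a query that it can receive. A session contains $N$ nodes $x_1,\dots,x_N$. By privacy, the node of a uniformly chosen server has the same distribution $\lambda$ under every type. Define
\[
\zeta(x,U)=1-\frac{N-1}{B}\,H(A_n\mid Q_n=\omega,X_U).
\]
Then $\zeta(x,[K])=1$ and $\E_\lambda\zeta(x,\emptyset)=\delta$. The increment $\zeta(x,U\cup i)-\zeta(x,U)$ is proportional to $I(A_n;X_i\mid Q_n=\omega,X_U)$. As the messages are independent, $\zeta(x,\cdot)$ is nondecreasing and supermodular. It may be negative. The next lemma is the recursion of Sun and Jafar~\cite{SJ}, written for a single session.

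\begin{lemma}\label{lem:local}
In any session of type $\theta$, for every server $n$ and every $U\supseteq S$ with $W_\theta\notin U$,
\[
\zeta(x_n,U\cup W_\theta)\ge\sum_{n'=1}^N\zeta(x_{n'},U).
\]
\end{lemma}

\begin{proof}
Condition on the session. By recoverability,
\begin{align*}
\sum_{n'}H(A_{n'}|X_U)&\ge H(A_1,\dots,A_N|X_U)\\
&=B+H(A_1,\dots,A_N|X_{U\cup W_\theta})\\
&\ge B+H(A_n|X_{U\cup W_\theta}).
\end{align*}
Multiply by $(N-1)/B$ and subtract from $N$.
\end{proof}

Let $z(U)=\E_\lambda\zeta(x,U)$, and let $z_{\theta,S}(U)$ be the mean of $\frac1N\sum_n\zeta(x_n,U)$ given $(\theta,S)$. Then $z=\sum_SP_\theta(S)z_{\theta,S}$ for every $\theta$, and
\begin{equation}\label{eq:avg}
z_{\theta,S}(U\cup W_\theta)\ge Nz_{\theta,S}(U)\quad\text{if }S\subseteq U,\ W_\theta\notin U.
\end{equation}

Put $\beta=1+(N-1)/s$. We show that $z(T)\le\beta^{-\val(T)}$ by downward induction on $|T|$. This is clear if $\val(T)=0$. Otherwise, let $\theta$ attain the maximum in~\eqref{eq:game}. We may assume that $z(T)>0$, so some $S\in\cS_\theta$ has $P_\theta(S)z_{\theta,S}(T)\ge z(T)/s$. Let $T'=T\cup S\cup W_\theta$. By~\eqref{eq:avg} and monotonicity, $z_{\theta,S}(T')\ge Nz_{\theta,S}(T)$, while the other terms of $z$ do not decrease from $T$ to $T'$. Therefore
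\[
\beta z(T)\le z(T')\le\beta^{-\val(T')}\le\beta^{1-\val(T)}.
\]
Taking $T=\emptyset$ proves the upper bound in~\eqref{eq:main}.

\section{Proof of Theorem~\ref{thm:2}}

\subsection{Achievability}

Let $k=\kappa_*$, $\epsilon=N^{-k}$ and $\Lambda=2(mN)^k/\epsilon$. Call a strategy \emph{short} if its plays have at most $k$ turns. Each nonempty play is the longer member of exactly one pair, and it carries at least half of that pair's weight. So by~\eqref{eq:Z}, the loads of a short strategy sum to at most $2(mN)^k$.

Take any prices $y(\theta,S)\ge0$ with $\sum_{\theta,S}P_\theta(S)y(\theta,S)=1$. By Markov's inequality, the sets with $y(\theta,S)\le1/\epsilon$ have probability at least $1-\epsilon$ under each $P_\theta$. Since $\kappa_\epsilon\le k$, some short strategy uses only such sets, and it satisfies $\sum_{\theta,S}y(\theta,S)\,\ld_\sigma(\theta,S)\le\Lambda$. By the minimax theorem, one mixture of short strategies satisfies this in expectation for all prices. That is, $\E\,\ld_\sigma(\theta,S)\le\Lambda P_\theta(S)$ for all $\theta$ and $S$. Lemma~\ref{lem:strategy} gives $\Ke\le\log_N\Lambda\le k(2+\log_Nm)+1$.

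\subsection{A Non-Adaptive Opponent}

The converse of Theorem~\ref{thm:1} loses a factor $s$ per turn because it follows a single reply. To follow all replies at once, we need an opponent who does not look at them. For a sequence of types $\theta_1,\theta_2,\dots$ with demands $W_1,W_2,\dots$, let
\[
\hit_j(S)=\{l>j:\ W_l\in S\cup W_j\}.
\]
Given nonempty subfamilies $\cS'_\theta$, a \emph{rule for step $j$} selects $S\in\cS'_{\theta_j}$ using only $\theta_1,\dots,\theta_j$ and independent randomness.

\begin{lemma}\label{lem:obl}
Let $t\ge1$ be an integer, $\eta>0$, and $d=\lfloor2\eta^{-1}\ln K\rfloor+1$. Suppose that the game with the families $\cS'_\theta$ has value at least $2td$. Then there is a random sequence $\theta_1,\dots,\theta_t$ such that $\E|\hit_j(S)|\le\eta$ for every $j$ and every rule for step $j$.
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which a minimizer picks a sequence of length $2t$, a maximizer picks a deterministic rule for each step, and the payoff is $\sum_j|\hit_j(S_j)|$.

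Suppose that its value is at most $\eta t$, and take an optimal random sequence. Rules for different steps can be chosen separately. So the maxima of $\E|\hit_j(S)|$ sum to at most $\eta t$, and at least $t$ of them are at most $\eta$. Keeping $t$ such steps gives the required sequence.

Otherwise, some randomized rules have expected payoff greater than $\eta t$ on every sequence. Let $p_j(i)$ be the probability that $i\in S_j\cup W_j$ under these rules; it depends only on $\theta_1,\dots,\theta_j$. Then every sequence of length $2t$ satisfies
\begin{equation}\label{eq:pay}
\sum_{l=1}^{2t}\sum_{j<l}p_j(W_l)>\eta t.
\end{equation}
We turn these rules into a way of playing the covering game, using an exponential potential as in online set cover~\cite{AAABN}. The user keeps $d$ lists of types, initially empty. The \emph{score} of an index $i$ in a list is $\sum_jp_j(i)$, computed for that list. Let $\tau(i)$ be its total score over all lists. The user maintains $\sum_{i\notin T}e^{\tau(i)}\le K$.

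When the opponent names $\theta$, we have $\tau(W_\theta)\le\ln K$. So $W_\theta$ has score below $\eta/2$ in some list. The user appends $\theta$ to that list, and the rules supply a random reply with covering probabilities $p(i)$. The expected new potential is $\sum_{i\notin T}(1-p(i))e^{\tau(i)+p(i)}$, which is at most the old one. Hence some reply maintains the bound, and the user plays it. By~\eqref{eq:pay}, no list ever reaches length $2t$. The game thus ends in fewer than $2td$ turns, a contradiction.
\end{proof}

\subsection{Converse}

\textbf{Step 1 (parameters):} Let $a=192$. For a power of two $t\ge 2a$, put
\[
\ell=2a\log t,\qquad\eta=\frac1{4\ell\log t},
\]
and let $d$ be as in Lemma~\ref{lem:obl}. Choose the largest such $t$ with $2td\le\kappa_*$. If there is none, then $\kappa_*=O(\log K)$, and $\Ke\ge1$ suffices. Otherwise $t=\Omega(\kappa_*/\log^3K)$, because $t\le K$. It is then enough to show that every scheme has gain $\delta\le N^{-t/4}$.

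Let $\epsilon=N^{1-\kappa_*}$. We may assume that $\delta\ge12N\epsilon$, since $12N\epsilon\le N^{6-\kappa_*}\le N^{-t/4}$. By the minimality of $\kappa_*$, there are subfamilies $\cS'_\theta$ of probability at least $1-\epsilon$ whose game has value at least $\kappa_*$. Call a session of type $\theta$ \emph{regular} if $S\in\cS'_\theta$.

Let $\Delta=\E_\lambda|\zeta(x,\emptyset)|\ge\delta$. In a session, put $\xi_n=\sum_{n'\ne n}\zeta(x_{n'},\emptyset)\le N-1$. Then
\[
\zeta(x_n,\emptyset)=\frac1{N-1}\sum_{n'}\xi_{n'}-\xi_n.
\]
So under any type, with $n$ uniform, $\E|\xi_n|\ge\Delta/3$. As $\E\xi_n=(N-1)\delta\ge0$, this gives $\E\xi_n^+\ge\Delta/6$. Irregular sessions contribute at most $N\epsilon\le\Delta/12$ to this mean. We thus have
\begin{equation}\label{eq:xi}
\E\bigl[\xi_n^+\,1_{\text{regular}}\bigr]\ge\frac{\Delta}{12},\qquad\E\xi_n^-\le(N-1)\Delta,
\end{equation}
where the second bound is the triangle inequality.

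\textbf{Step 2 (labeled masses):} Fix a sequence $\theta_1,\dots,\theta_t$. We define masses $\phi_j(x,F)\ge0$ for nodes $x$ and \emph{labels} $F\subseteq[t]$, starting from $\phi_0=0$. A label records the steps whose demands were covered ahead of their turn. At step $j$, each regular session of type $\theta_j$ makes the following deposits at each of its nodes $x_n$.
\begin{itemize}
\item If $j\le a$, it deposits $c_j\xi_n^+$ with label $\hit_j(S)$. The factor $c_j\in(0,1]$ depends only on $\theta_j$, and makes the mean deposit exactly $\Delta/12$. This is possible by~\eqref{eq:xi}.
\item If $j>a$, then for each label $F$ with $j\notin F$, it deposits $(Y_n(F)-\xi_n^-)^+$ with label $F\cup\hit_j(S)$, where
\[
Y_n(F)=\sum_{n'\ne n}\phi_{j-1}(x_{n'},F).
\]
\end{itemize}
Irregular sessions deposit nothing. Let $\phi_j(x,F)$ be $\phi_{j-1}(x,F)$ plus the expected total deposit at $x$ with label $F$, given that the session contains $x$.

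Write $F\preceq_jF'$ if $F\subseteq F'$ and $F\cap[j]=F'\cap[j]$. Let $U_j(F')=[K]\setminus\{W_l:l>j,\ l\notin F'\}$. We claim that, for all $j$, $x$ and $F'$,
\begin{equation}\label{eq:inv}
\sum_{F\preceq_jF'}\phi_j(x,F)\le\zeta(x,U_j(F'))-\zeta(x,\emptyset).
\end{equation}
For $j=0$ this is monotonicity. Let $j\ge1$, and abbreviate $U_j=U_j(F')$. The relation $\preceq_j$ implies $\preceq_{j-1}$. So it suffices to show that, in each session, the deposits at $x_n$ with labels $\preceq_jF'$ total at most $\zeta(x_n,U_j)-\zeta(x_n,U_{j-1})$.

This increment is nonnegative, so suppose that there is such a deposit. Then $j\notin F'$ and $\hit_j(S)\subseteq F'$. Hence $S\cup W_j\subseteq U_j$ and $U_{j-1}=U_j\setminus W_j$. By Lemma~\ref{lem:local} and induction, the increment is at least
\[
\Bigl(\sum_{n'\ne n}\zeta(x_{n'},U_{j-1})\Bigr)^+\ge\Bigl(\xi_n+\sum_{F\preceq_{j-1}F'}Y_n(F)\Bigr)^+.
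\]
The right side is at least $\xi_n^+$, which settles the case $j\le a$. It is also at least $\sum_{F\preceq_{j-1}F'}(Y_n(F)-\xi_n^-)^+$. This settles the case $j>a$, because $F\cup\hit_j(S)\preceq_jF'$ implies $F\preceq_{j-1}F'$. Thus~\eqref{eq:inv} holds, and in particular
\begin{equation}\label{eq:cap}
\phi_j(x,F)\le1-\zeta(x,\emptyset),\qquad\E_\lambda\phi_j(x,F)\le1.
\end{equation}

\textbf{Step 3 (a Markov chain):} For $j\ge a$, let $k_j(F)=|\{a+1,\dots,j\}\setminus F|$, and define the measure
\[
\nu_j(x,F)=\lambda(x)\,\phi_j(x,F)\,N^{-k_j(F)}.
\]
The total mass of $\nu_a$ is $a\Delta/12=16\Delta$. We compare $\nu_j$ with a Markov chain on pairs $(x,F)$, started at time $a$ from $\nu_a/(16\Delta)$.

At step $j>a$, the chain stays put if $j\in F$. Otherwise it draws a session of type $\theta_j$ conditioned to contain $x$, and a uniform server $n$. If $x_n=x$, it stays put. If not, it moves to $(x_n,F\cup\hit_j(S))$ when the session is regular, and to $(x_n,F)$ when it is not.

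Suppose for a moment that every session deposited the full amount $Y_n(F)$, with the label used by the chain. Then $\nu_j$ would be exactly the image of $\nu_{j-1}$ under this transition. Indeed, for $j\notin F$ the extra factor $1/N$ in $\nu_j$ is the probability of choosing $n$, and $\lambda(x)\PP(\text{session}\mid x)=\PP(\text{session})/N$ for each node $x$ of a session.

By~\eqref{eq:cap}, $Y_n(F)\le N-1+\xi_n^-$. So the actual deposit falls short of $Y_n(F)$ by at most $\xi_n^-+(N-1)1_{\text{irregular}}$. By~\eqref{eq:xi}, the mean shortfall is at most $2N\Delta$. In terms of $\nu_j$, the mass lost at step $j$ from the source label $F$ is therefore at most $2\Delta N^{-k_{j-1}(F)}$.

Call $F$ \emph{small at time $j$} if $|F|\le j/\ell$. Since $\ell\ge2a$, we have $\lfloor j/\ell\rfloor\le2(j-a)/\ell$ for all $j\ge a$. Also $(t+1)N\le N^{\ell/4}$. Hence
\begin{align}
\sum_{F\text{ small at }j}N^{-k_j(F)}&\le\bigl((t+1)N\bigr)^{\lfloor j/\ell\rfloor}N^{-(j-a)}\nonumber\\
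&\le N^{-(j-a)/2}.\label{eq:few}
\end{align}
Let $P$ be the probability that the label of the chain is small at all times $a,\dots,t$. At each time, discard the mass on labels that are not small, and add up the losses from the small ones. This shows that the mass of $\nu_t$ on small labels is at least
\[
16\Delta P-2\Delta\sum_{i\ge0}2^{-i/2}\ge(16P-7)\Delta.
\]
By~\eqref{eq:cap} and~\eqref{eq:few}, the same mass is at most $N^{-(t-a)/2}\le N^{-t/4}$. So if some sequence has $P\ge1/2$, then $\delta\le\Delta\le N^{-t/4}$, as required.

\textbf{Step 4 (choice of the sequence):} Draw the sequence as in Lemma~\ref{lem:obl}, and let $F_j$ be the label of the chain at time $j$. The initial label is $\hit_i(S)$, where $i$ is uniform in $[a]$ and the distribution of the session and node depends only on $\theta_i$. At a later step $j$, whether $j\in F_{j-1}$ is decided by $W_j$ and the sets used earlier. Thus every set used by the chain is selected without knowledge of the later types, and Lemma~\ref{lem:obl} gives $\E|F_j|\le\eta j$.

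If $F_j$ is not small for some $j\in(2^{i-1},2^i]$, then $|F_{2^i}|>2^{i-1}/\ell$. By Markov's inequality this has probability at most $2\eta\ell$. A union bound over $i\le\log t$ gives $\E P\ge1-2\eta\ell\log t=1/2$. Some sequence therefore has $P\ge1/2$, which completes the proof.

\begin{remark}
The logarithmic loss in this converse cannot be removed entirely. Let $N=2$. Index the messages, and the types, by the $2k$-subsets of $[4k]$. For each type $W$, fix a perfect matching between $W$ and its complement, and let $S\cup\{W\}$ consist of the subsets that separate a uniformly random edge of this matching. During the first $k$ turns, the opponent can name a subset containing all edges used so far. So $\kappa_*\ge k\ge\frac14\log K$. On the other hand, let $T$ consist of the subsets that separate $1$ from a uniform point of $[4k]$. Coupling $T$ with the edge through that point verifies~\eqref{eq:adm}. Hence $\Ke\le\log(4k)=O(\log\log K)$.
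\end{remark}

\section{Proof of Theorem~\ref{thm:3}}

Theorem~\ref{thm:1} gives $\delta_N\le N^{-\kappa}$. For the reverse inequality, put $y(J)=N^{-r(J)}$. For disjoint sets $J$ and $E=\{i_1,\dots,i_k\}$, let
\[
\Phi(J,E)=\sum_{E'\subseteq E}(-1)^{|E'|}y(J\cup E').
\]
Grouping the nonempty sets $E'$ by their last element gives
\begin{equation}\label{eq:tel}
\Phi(J,E)=y(J)-\sum_{j=1}^k\Phi(J\cup i_j,\{i_1,\dots,i_{j-1}\}).
\end{equation}
We show by induction on $|E|$ that $0\le\Phi(J,E)\le y(J)$. The upper bound follows from~\eqref{eq:tel}. If $r(J\cup i)=r(J)$ for some $i\in E$, then by submodularity the same holds for all supersets of $J$. The terms then cancel in pairs, and $\Phi(J,E)=0$. Otherwise~\eqref{eq:tel} gives $\Phi(J,E)\ge y(J)(1-KN^{-\gamma})\ge0$.

By M\"obius inversion, the numbers $\Phi(J,[K]\setminus J)$ form the distribution of a random set $\mathbf{J}$ with $\PP(\mathbf{J}\supseteq J)=y(J)$. By~\eqref{eq:r} and inclusion--exclusion, the event $W_\theta\in\mathbf{J}$ has probability $1/N$ and is independent of $\mathbf{J}\setminus(S_\theta\cup W_\theta)$. So the distribution of $T=[K]\setminus\mathbf{J}$ is admissible, and $\PP(T=\emptyset)=N^{-\kappa}$. Lemma~\ref{lem:scheme} and~\eqref{eq:def} finish the proof.

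\section{Proof of Theorem~\ref{thm:4}}

Let $p=1/N$, let $V$ be the vertex set of $G_k$, and let $G_0$ be a single vertex. The graph $G_k$ consists of five copies of $G_{k-1}$, called \emph{blocks} and indexed by $\mathbb{Z}_5$, with consecutive blocks completely joined. Both directions use induction on $k$, with a trivial base case $k=0$. We write $u=f^{k-1}(p)$.

\subsection{Converse}

Let $z$ be any nondecreasing supermodular function such that $z(U)\le p\,z(U\cup W)$ whenever $U$ contains all neighbors of $W$ but not $W$. We show that $z(\emptyset)\le f^k(p)z(V)$. By~\eqref{eq:avg}, this gives $\delta_N\le f^k(p)$.

For $J\subseteq\mathbb{Z}_5$, let $y(J)$ be the value of $z$ on the union $U$ of the blocks outside $J$. Then $y$ is nonincreasing and supermodular. If $J$ contains $i$ but neither $i-1$ nor $i+1$, the induction hypothesis applies to $U'\mapsto z(U\cup U')$ on the subsets of block $i$. It gives $y(J)\le u\,y(J\setminus i)$. Writing sets as strings, we obtain
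\begin{align*}
2y(\mathbb{Z}_5)&\le y(124)+y(023)\le u\,\bigl(y(12)+y(23)\bigr)\\
&\le u\,\bigl(y(2)+y(123)\bigr)\le u\,\bigl(y(2)+y(13)\bigr)\\
&\le(u^2+u^3)\,y(\emptyset),
\end{align*}
which is the claim.

\subsection{Achievability}

We construct a random set $\mathbf{J}\subseteq V$ with $\PP(\mathbf{J}=V)=f^k(p)$, in which each vertex lies with probability $p$, independently of the restriction of $\mathbf{J}$ to its non-neighbors. Lemma~\ref{lem:scheme} then applies to $T=V\setminus\mathbf{J}$.

We use a distribution on the subsets of $\mathbb{Z}_5$ due to Pelekis, Ramon and Wang~\cite[Example~2.7]{PRW}. It gives probability $f(u)$ to $\mathbb{Z}_5$, $u^2(1-u)/2$ to each set of three consecutive elements, $u(1-u)^2/2$ to each set of two consecutive elements, and $(2-u)(1-u)^2/2$ to $\emptyset$. Split the outcomes by their intersection with $\{2,3\}$:
\[
\begin{array}{c|cc}
&\text{contains }0&\text{omits }0\\\hline
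\{2,3\}&u^2(1+u)/2&u(1-u^2)/2\\
\{2\}\text{ or }\{3\}\text{, each}&u^2(1-u)/2&u(1-u)^2/2\\
\emptyset&u(1-u)(2-u)/2&(1-u)^2(2-u)/2
\end{array}
\]
Every row has ratio $u:(1-u)$. So each element is present with probability $u$, independently of its two non-neighbors.

Choose a set of blocks from this distribution, and include them entirely in $\mathbf{J}$. In each other block, independently draw the random set for $G_{k-1}$, conditioned on not being the whole block. Then the restriction of $\mathbf{J}$ to a block has the unconditioned distribution for $G_{k-1}$, and it is independent of the restriction to the two non-adjacent blocks. This gives the required independence, and $\PP(\mathbf{J}=V)=f(u)$.

Finally, $u^2/2\le f(u)\le u^2$ on $[0,1]$ yields $(p/2)^{2^k}\le f^k(p)\le p^{2^k}$. Hence $2^k\le\Ke\le2^{k+1}$.

\section{An Illustrative Example}

Take $N=2$ servers and five one-bit messages $X_0,\dots,X_4$. A user who wants $X_W$ knows $X_{W-1}$ and $X_{W+1}$, with indices modulo $5$. Here~\eqref{eq:adm} holds with equality, so a server is always marked and $\F_2$ suffices. For $W=0$, the user picks a uniform row of Table~\ref{tab:1}, and assigns its two entries to the servers in random order. For other demands, all indices are shifted by $W$.

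\begin{table}[t]
\centering
\caption{Requested sums for $W=0$ and $S=\{1,4\}$}\label{tab:1}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|}
\hline
Marked server&Other server\\\hline
nothing&$X_0+X_1$\\
nothing&$X_4+X_0$\\
nothing&$X_4+X_0+X_1$\\
$X_1+X_2$&$X_0+X_1+X_2$\\
$X_3+X_4$&$X_3+X_4+X_0$\\
$X_2+X_3$&$X_0+X_1+X_2+X_3+X_4$\\
$X_1+X_2+X_3$&$X_0+X_1+X_2+X_3+X_4$\\
$X_2+X_3+X_4$&$X_0+X_1+X_2+X_3+X_4$\\\hline
\end{tabular}
\end{table}

In each row, the two answers differ by $X_0$ plus known messages. A given server is asked for nothing with probability $3/16$, for the full sum with probability $3/16$, and for each sum of two or three consecutive messages with probability $1/16$. This distribution is invariant under shifts, so it reveals nothing about $W$. The expected download is $13/8$ bits, and the rate $8/13$ is the capacity by Theorem~\ref{thm:4}. Scalar linear super-messages have rank at least $3$ here, and give rate at most $4/7$.

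\appendix

We verify the three claims of Lemma~\ref{lem:scheme}.

\subsection{Proof of Privacy}
Given $(\theta,S,D)$, server $n$ is marked with probability $\PP(W\notin T\mid S,D)$. So $T_n$ has the conditional distribution of $T$ given $(S,D)$. Averaging over $(S,D)$ shows that $T_n\sim\mu$ under every type. Given all choices of Step~1, the vectors $v_{n,i}$ with $i\in T_n$ are independent and uniform among the nonzero vectors, and the others are zero. For $i=W$ this holds because $b_n\ne0$ exactly when $W\in T_n$, and $\Gamma b_n$ is then uniform and nonzero. The distribution of $Q_n$ is therefore determined by $\mu$.

\subsection{Proof of Recoverability}
Treat a missing answer as $0$, and subtract from each answer the terms with $i\in S$. Since $T_n\setminus(S\cup W)=D$, what remains of answer $n$ is
\[
\langle\Gamma b_n,X_W\rangle+\sum_{i\in D}\langle u_i,X_i\rangle.
\]
The sum over $D$ is common to all servers. So the user learns $\langle\Gamma(b_n-b_1),X_W\rangle$ for $n=2,\dots,N$. By affine independence, these $N-1$ forms determine $X_W$.

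\subsection{Proof of Achievable Rate}
A server returns one uniform symbol if $T_n\ne\emptyset$, and nothing otherwise. The expected download is $N(1-\mu(\emptyset))$ symbols for a message of $N-1$ symbols. The rate is thus $(1-1/N)/(1-\mu(\emptyset))$, and the gain is $\mu(\emptyset)$.

\end{document}
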